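# The worst-case cost of fixed recruitment calendars in workforce planning with binomial turnover

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Rossi, Martin-Barragan and Tarim (2026) prove that $(s,S)$ hiring is optimal under binomial turnover with fixed recruitment costs. They approximate the problem by a mixed-integer linear program (MILP) that fixes all recruitment dates in advance and pays the fixed cost on each of them. We determine how far this approach can be improved.

Suppose that there is no initial staff, that every staffing requirement is at least $w\ge1$, and that the shortage penalty is at most $\rho\ge2$ times the salary. Put $u=(\ln\rho)/w$. The worst-case relative gap of the best fixed-calendar policy is of order $u/\ln(1+\sqrt u)$, uniformly in $\rho$ and $w$. It is asymptotic to $\sqrt{2u}$ when $\rho\to\infty$ and $u\to0$, and to $u/\ln u$ when $u\to\infty$. The same laws govern the overestimate made by the exactly linearised MILP. For the two-segment MILP, we find the exact worst-case underestimate. If initial staff are allowed, the worst-case ratio of fixed-calendar policies rises to order $\sqrt\rho$ for each fixed $w$.

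## 1 Introduction

Many organisations recruit to a calendar. Intake dates are announced and training places booked long before anyone knows how many employees will resign. The size of an intake can respond to turnover, but its date cannot. To avoid shortages, such an organisation must either schedule more campaigns than it needs or carry more staff between them.

Chen et al. (2026) study a model in which employees resign independently and each campaign has a fixed cost. Its optimal $(s,S)$ policy recruits at random dates, whereas their computational method rests on a MILP with a fixed calendar. With two linear segments for the expected shortage, they report an average MILP gap of 3.03% on 1080 instances, all without initial staff. It is natural to ask whether a small gap can be guaranteed, and whether a finer linearisation would reduce it.

We answer both questions in terms of an upper bound $\rho\ge2$ on the penalty-to-salary ratio and a lower bound $w\ge1$ on the requirements. Worst cases range over all horizons, turnover probabilities and recruitment costs. Our contributions are as follows, where the first three assume no initial staff.

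- We construct instances on which every fixed calendar is costly, and prove matching upper bounds. The order of the worst-case gap is determined for all $\rho$ and $w$, and its leading constant is determined in two limiting regimes (Theorem 2).

- We find the exact factor by which the two-segment MILP can underestimate the optimal cost. For $w\ge2$, it overestimates by a factor of at most $1+O(w^{-1/2})$, whatever the penalty (Theorem 1).

- We show that refining the linearisation can make the estimate arbitrarily worse. There are stationary instances on which the two-segment gap is arbitrarily small and the exactly linearised gap is arbitrarily large.

- We show that initial staff change the worst-case ratio to $\Theta(\sqrt\rho)$ for fixed $w$ (Proposition 6).

Section 2 reviews related work and Section 3 sets out the model. Section 4 proves the upper bounds. Section 5 gives the constructions and the main theorem, and Section 6 concludes.

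## 2 Literature review

Three streams of literature bear on our results.

*Workforce planning with fixed costs.* The closest work is Chen et al. (2026), who extend the $K$-convexity argument of Scarf (1960) to binomial turnover. The model, the MILP and the Bernoulli decomposition behind identity (2) below are taken from their paper. Their assessment of the MILP is numerical.

*Static-dynamic inventory control.* Fixing order dates while adapting quantities is the static-dynamic strategy of Bookbinder and Tan (1988). Özen et al. (2012) show that base-stock policies are optimal for a given schedule, and Rossi et al. (2015) develop piecewise linear models. Dural-Selcuk et al. (2016) observe average gaps below 2% that increase with the penalty cost. In these works, demand is independent of the stock level.

*Worst-case guarantees.* Errors of deterministic approximations are bounded by Bitran and Yanasse (1984) for production planning, by Zheng (1992) for stationary reorder-point systems, and by Piunovskiy and Zhang (2011) for EOQ models with inventory-dependent rates. Hu (2026) proves a tight guarantee for a classical policy class in two-stage serial systems. Our ratio is an adaptivity gap in the sense of Dean et al. (2008). We know of no earlier worst-case analysis of fixed calendars under binomial turnover.

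We borrow two devices. Charging a unit's future costs when it is acquired follows Levi et al. (2007). Placing dates according to cumulative fractional orders is a standard rounding technique (see, e.g., Bienkowski et al., 2012).

## 3 Problem setting

We write $\mathrm{Bin}(y,q)$ and $\mathrm{Poi}(\lambda)$ for binomial and Poisson random variables, $\Delta$ for the forward difference, and $\mathbb N=\{0,1,\dots\}$.

### 3.1 Problem description

In period $t=1,\dots,T$, the organisation raises its headcount from $x_{t-1}$ to $y_t=x_{t-1}+Q_t$, where $Q_t\in\mathbb N$. Each employee then stays independently with probability $q_t=1-p_t$, leaving $x_t\sim\mathrm{Bin}(y_t,q_t)$. The cost of the period is
$$K\mathbf 1\{Q_t>0\}+cQ_t+hx_t+\pi(W_t-x_t)^+,$$
where $K,c\ge0$, $h,\pi>0$, and $W_t$ is a positive integer. Let $q_{jt}=\prod_{i=j}^tq_i$, with empty products equal to one, and let
$$g_{jt}(y)=\mathbb E\big(W_t-\mathrm{Bin}(y,q_{jt})\big)^+,\qquad g_t=g_{tt}.$$

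For real $\rho\ge2$ and integer $w\ge1$, let $\mathcal I(\rho,w)$ be the set of instances with
$$x_0=0,\qquad \pi\le\rho h,\qquad W_t\ge w\ \text{ for all }t.$$
Throughout, $u=(\ln\rho)/w$ and $H=h\sum_tW_t$.

### 3.2 Stochastic dynamic programming modelling

The optimal expected cost is $Z^*=C_1(x_0)$, where $C_{T+1}=0$ and
$$
\begin{aligned}
C_t(x)&=\min_{y\ge x}\{K\mathbf 1\{y>x\}+G_t(y)\}-cx,\\
G_t(y)&=(c+hq_t)y+\pi g_t(y)+\mathbb E\,C_{t+1}(\mathrm{Bin}(y,q_t)).
\end{aligned}\tag{1}
$$
If $\bar f(y)=\mathbb Ef(\mathrm{Bin}(y,q))$, conditioning on the last trial gives $\Delta\bar f(y)=q\,\mathbb E\,\Delta f(\mathrm{Bin}(y,q))$. Hence
$$\Delta^2\bar f(y)=q^2\,\mathbb E\,\Delta^2f(\mathrm{Bin}(y,q)).\tag{2}$$
Turnover therefore preserves discrete convexity on $\mathbb N$, and also discrete concavity on $\{0,\dots,w\}$.

### 3.3 Static-dynamic policies and the MILP

A *calendar policy* fixes a set $R\subseteq\{1,\dots,T\}$, pays $K|R|$ in fixed costs, and hires only in periods of $R$. Its quantities may be randomised and may depend on the whole history. Let $Z^{\rm SD}$ be the least expected cost of such a policy. Charging $K$ on every scheduled date is the convention of the MILP. Without it, one could schedule every period at no cost.

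For a given $R$, fixed hire-up-to levels are optimal. Indeed, by (2) and backward induction, the analogue of $G_t$ is discrete convex, and minimising it over $y\ge x$ preserves convexity. Thus $Z^{\rm SD}$ is the cost of the best static-dynamic policy.

The MILP of Chen et al. (2026), with non-binding big-$M$ constants, can be written as follows. Choose $R$ and real levels $y_t\ge m_{t-1}$, with equality for $t\notin R$, where $m_0=x_0$ and $m_t=q_ty_t$. Minimise
$$K|R|+\sum_{t=1}^T\big[c(y_t-m_{t-1})+hm_t+\pi U_t\big].\tag{3}$$
We consider two versions.

- With *exact linearisation*, $U_t=g_{jt}(y_j)$. Here $j$ is the last date of $R$ not after $t$, or $j=1$ if there is none, and $g_{jt}$ is interpolated linearly between integers. We denote the optimal value by $Z^{\rm M}$.
- With the *two segments* used in their experiments, $U_t=(W_t-m_t)^+$. This is a deterministic fluid model, and we denote its value by $Z^{\rm F}$.

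**Lemma 1.**

(a) $Z^{\rm F}\le Z^{\rm M}\le Z^{\rm SD}$ and $Z^*\le Z^{\rm SD}$.

(b) If $\pi\le h$, then $Z^{\rm SD}=Z^*$. If $h\le\pi\le\rho h$, then $Z^*\ge H$ and $Z^{\rm SD}\le\rho Z^*$.

*Proof.* Jensen's inequality gives $g_{jt}(y)\ge(W_t-q_{jt}y)^+$, including between integers. Hence $Z^{\rm F}\le Z^{\rm M}$.

The mean headcounts of any calendar policy are feasible in (3). Its expected shortage in period $t$ is $\mathbb Eg_{jt}(y_j)\ge g_{jt}(\mathbb Ey_j)$, since $g_{jt}$ is convex by (2). Hence $Z^{\rm M}\le Z^{\rm SD}$. A calendar policy is also feasible in the original problem, at no greater cost.

If $\pi\le h$, then $hx+\pi(W_t-x)^+$ is nondecreasing in $x$, so never hiring is optimal. If $\pi\ge h$, this expression is at least $hW_t$, while never hiring costs at most $\rho H$. ∎

## 4 Mathematical properties

We first compare the fluid model with the stochastic problem in both directions. We then construct a different calendar policy for large penalties.

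### 4.1 A Poisson newsvendor bound

Let $\ell(x)=(x-w)^++(\rho-1)(w-x)^+=x-w+\rho(w-x)^+$. Define
$$D=\min_{\lambda\ge0}\mathbb E\ell(\mathrm{Poi}(\lambda))>0,\qquad D_q=\min_{y\in\mathbb N}\mathbb E\ell(\mathrm{Bin}(y,q)).$$
Section 5 also needs a version in which the shortage term is capped:
$$\ell^\circ(x)=(x-w)^++\min\{D,(\rho-1)(w-x)^+\},\qquad D^\circ=\inf_{\lambda>0}\mathbb E\ell^\circ(\mathrm{Poi}(\lambda))\le D.$$

**Lemma 2.**

(a) $D_q\to D$ as $q\downarrow0$.

(b) $D/w\le\big(u+\sqrt{u^2+2u}\big)\big(1+1/(2e\ln\rho)\big)$.

(c) If $\rho\to\infty$ and $u\to0$, then $D/w\sim\sqrt{2u}$ and $D^\circ=o(D)$.

(d) If $\rho=2$, then $\liminf_{w\to\infty}(D-D^\circ)/\sqrt w>0$.

These estimates are proved in Appendix A.

**Proposition 1.** On $\mathcal I(\rho,w)$, we have $Z^{\rm SD}\le(1+D/w)Z^{\rm F}$.

*Proof.* Let $\lambda=\alpha w$ attain $D$, and put
$$N=1+D/w=\alpha+\rho\,\mathbb E\big(1-\mathrm{Poi}(\alpha w)/w\big)^+\ge\max\{1,\alpha\}.$$
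Keep the calendar of an optimal fluid solution, and hire an independent $\mathrm{Poi}(\alpha(y_t-m_{t-1}))$ number of people in period $t$. By Poisson thinning and superposition, $x_t\sim\mathrm{Poi}(\alpha m_t)$. Fixed costs are unchanged, and variable recruitment costs are multiplied by $\alpha\le N$. It remains to prove, for every integer $W\ge w$ and real $m\ge0$, that
$$\alpha hm+\pi\,\mathbb E(W-\mathrm{Poi}(\alpha m))^+\le N\big[hm+\pi(W-m)^+\big].\tag{4}$$

This is clear at $m=0$. The average of $W$ independent $\mathrm{Poi}(\alpha)$ variables is the conditional expectation, given their sum, of the average of the first $w$. Jensen's inequality therefore gives
$$\mathbb E(1-\mathrm{Poi}(\alpha W)/W)^+\le\mathbb E(1-\mathrm{Poi}(\alpha w)/w)^+,$$
which proves (4) at $m=W$.

The left side of (4) is convex in $m$, because $\frac{d^2}{d\lambda^2}\mathbb Ef(\mathrm{Poi}(\lambda))=\mathbb E\Delta^2f(\mathrm{Poi}(\lambda))$. The right side is linear on $[0,W]$, so (4) holds there. Beyond $W$, the left side has slope at most $\alpha h\le Nh$. ∎

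### 4.2 A substitute for Jensen's inequality

The converse comparison is harder. With fixed costs, the value functions are not convex, so Jensen's inequality cannot replace turnover by its mean. We use a Pareto multiplier and a falling factorial to obtain a stochastic ordering instead. Monotonicity of the value function then suffices.

**Lemma 3.** If $W_t\ge w$ for all $t$, some optimal deterministic Markov policy has $y_t\ge w$ whenever it hires.

*Proof.* Suppose that $C_{t+1}$ is concave on $\{0,\dots,w\}$, as $C_{T+1}$ is. On that set $g_t$ is linear, so $G_t$ is concave by (2). If $x<y<w$, then $G_t(y)\ge\min\{G_t(x),G_t(w)\}$. Hiring up to $y$ can thus be replaced either by not hiring or by hiring up to $w$. Consequently, for $x\le w$,
$$C_t(x)=\min\Big\{G_t(x),\,K+\min_{y\ge w}G_t(y)\Big\}-cx.$$
This is concave, which completes the induction. ∎

**Proposition 2.** Let $w\ge2$ and $d=\lfloor\sqrt w\rfloor$. On $\mathcal I(\rho,w)$, for every $\rho$,
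$$Z^{\rm F}\le A_wZ^*,\qquad A_w=\Big(1+\frac1d\Big)\frac{w}{w-d}=1+O(w^{-1/2}).$$

*Proof.* Put $k=d+1\le w$ and $\beta=w/(w-d)$. Let $\gamma(x)=[x(x-1)\cdots(x-d)]^{1/k}$ for $x\ge d$, and $\gamma(x)=0$ otherwise. Set $\varphi(x)=w\gamma(x)/\gamma(w)$.

The function $\varphi$ is nondecreasing. It is concave on $[d,\infty)$, being a multiple of a geometric mean of affine functions, and its chord over $[d,w]$ has slope $\beta$. Since $\varphi$ vanishes on $[0,d]$,
$$0\le\varphi(y)-\varphi(x)\le\beta(y-x)\qquad(0\le x\le y,\ y\ge w).\tag{5}$$
Moreover, $\gamma(x)/x$ is nondecreasing, so $\varphi(W_t)\ge W_t$. Monotonicity and (5) with $y=W_t$ give
$$(W_t-\varphi(x))^+\le\beta(W_t-x)^+.\tag{6}$$

Let $V\ge1$ satisfy $\mathbb P(V>v)=v^{-k}$ for $v\ge1$, so that $\beta\,\mathbb EV=A_w$. Let $X\sim\mathrm{Bin}(y,q)$ be independent of $V$. The binomial factorial moment formula gives $\mathbb E\varphi(X)^k=(q\varphi(y))^k$. Thus, for every $r>0$,
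$$\mathbb P(V\varphi(X)>r)=\mathbb E\min\Big\{1,\frac{\varphi(X)^k}{r^k}\Big\}\le\min\Big\{1,\frac{(q\varphi(y))^k}{r^k}\Big\}=\mathbb P(qV\varphi(y)>r).\tag{7}$$

We now charge each recruit's expected salary on arrival. Put $e_t=h\sum_{i=t}^Tq_{ti}$, $a_t=c+e_t$, and $\widehat C_t(x)=C_t(x)-e_tx$. Let $y$ be the action at state $x$ given by Lemma 3, and let $X\sim\mathrm{Bin}(y,q_t)$. Since $e_t=q_t(h+e_{t+1})$, equation (1) becomes
$$\widehat C_t(x)=K\mathbf 1\{y>x\}+a_t(y-x)+\mathbb E\big[\pi(W_t-X)^++\widehat C_{t+1}(X)\big].\tag{8}$$
Under the same accounting, the fluid value functions satisfy $F_{T+1}=0$ and
$$F_t(z)=\inf_{z'\ge z}\{K\mathbf 1\{z'>z\}+a_t(z'-z)+J_t(q_tz')\},\qquad J_t(z)=\pi(W_t-z)^++F_{t+1}(z).$$
Both $F_t$ and $J_t$ are nonincreasing, because from a larger state the same hiring quantities produce no greater shortages.

We claim that $\mathbb EF_t(V\varphi(x))\le A_w\widehat C_t(x)$ for all $x\in\mathbb N$. This is trivial at $T+1$. Assume it at $t+1$, and use the fluid action $V\varphi(y)$ at state $V\varphi(x)$. Either $y=x$ or $y\ge w$, so
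$$
\begin{aligned}
\mathbb EF_t(V\varphi(x))
&\le K\mathbf 1\{y>x\}+A_wa_t(y-x)+\mathbb EJ_t(q_tV\varphi(y))&&\text{by (5)}\\
&\le K\mathbf 1\{y>x\}+A_wa_t(y-x)+\mathbb EJ_t(V\varphi(X))&&\text{by (7)}\\
&\le A_w\widehat C_t(x).
\end{aligned}
$$
The last step uses $V\ge1$, (6), the induction hypothesis and (8). Taking $t=1$ and $x=0$ gives $Z^{\rm F}=F_1(0)\le A_wZ^*$. ∎

**Theorem 1.** For every $\rho\ge2$ and $w\ge1$,
$$\sup_{\mathcal I(\rho,w)}\frac{Z^*}{Z^{\rm F}}=\sup_{\mathcal I(\rho,w)}\frac{Z^{\rm SD}}{Z^{\rm F}}=1+\frac Dw.$$
If $w\ge2$, then also $Z^{\rm F}\le A_wZ^*$ and $Z^{\rm SD}\le A_w(1+D/w)Z^*$ on $\mathcal I(\rho,w)$.

*Proof.* The upper bounds follow from Lemma 1 and Propositions 1 and 2. For the lower bound, take $T=1$, $K=c=0$, $h=1$, $\pi=\rho$, $W_1=w$ and $q_1=q>0$. Then $Z^{\rm F}=w$ and $Z^*=w+D_q$. Let $q\downarrow0$ and apply Lemma 2(a). ∎

### 4.3 A calendar policy for large penalties

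For large $u$, Theorem 1 yields a ratio of $O(u)$. We gain a factor $\ln u$ by adding a reserve team that is refilled frequently, but only while the planned headcount is low.

**Proposition 3.** For every $\eta>0$ there is $u_\eta$ such that, whenever $u\ge u_\eta$,
$$Z^{\rm SD}\le(1+2\eta)\frac{u}{\ln u}Z^*\qquad\text{on }\mathcal I(\rho,w).$$

*Proof.* By Lemma 1, we may assume $\pi\ge h$. Let $Y_t$ be the post-hiring headcount of an optimal deterministic policy, let $f_t$ be the probability that it hires in period $t$, and put $\Phi=\sum_tf_t$. If it never hires, there is nothing to prove. Otherwise $x_0=0$ makes its first hiring date deterministic, so $\Phi\ge1$. Set
$$\delta=\frac1{\ln u},\quad B=2\sqrt u,\quad\tau=\frac{(\ln u)^4}{u},\quad L=(1+\eta)\frac u{\ln u},\quad n=\lceil Lw\rceil.$$
We take $u$ large. All asymptotic estimates below are uniform in $w$ and in the instance.

**Step 1: deterministic targets.** Let $\sigma_t=\mathbb Eg_t(Y_t)$, and let $k_t$ be the least $k\in\mathbb N$ with $g_t(k)\le\sigma_t/\delta$. Markov's inequality gives $\mathbb P(Y_t<k_t)\le\delta$.

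Divide the horizon greedily into blocks, extending a block that starts at $j$ through $t$ for as long as $\sum_{j<i\le t}f_i\le\delta$. There are at most $1+\Phi/\delta$ blocks.

For $t$ in the block starting at $j$, let $Y'_t$ count those of the $Y_j$ employees who are still present at the start of period $t$. Then $Y'_t\le Y_t$, with equality with probability at least $1-\delta$. Define
$$\nu_t=\frac{\mathbb EY'_t}{1-2\delta}=\frac{q_{j,t-1}\mathbb EY_j}{1-2\delta}.$$
These numbers have four properties.

1. $\nu_t\le\mathbb EY_t/(1-2\delta)$.
2. $\nu_t\ge q_{t-1}\nu_{t-1}$, with equality inside a block. At the start of a block, this follows from $\mathbb EY_t\ge q_{t-1}\mathbb EY_{t-1}$ and property 1.
3. $\nu_t\ge k_t$, since $\mathbb P(Y'_t\ge k_t)\ge1-2\delta$.
4. If $k_t>0$, then $\nu_t\ge w$. Indeed, $W_t=g_t(0)>\sigma_t/\delta$, so $\mathbb E(W_t-Y'_t)^+\le\sigma_t+\delta W_t\le2\delta W_t$.

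**Step 2: the policy.** We maintain two teams. The *main team* receives an independent $\mathrm{Poi}(B(\nu_t-q_{t-1}\nu_{t-1}))$ intake at the start $t$ of each block, with the subtracted term omitted at $t=1$. Its post-hiring size in every period is $\mathrm{Poi}(B\nu_t)$.

Call period $t$ *critical* if $k_t>0$ and $\nu_t<Bw$. The *reserve team* is filled up to $n$ members at the first critical period of each block. After a refill at $r$, it is refilled at the first later critical period $t$ of that block with $q_{r,t-1}<1-\tau$. All these dates are deterministic.

At critical periods, $\nu_t\in[w,Bw)$. Between successive refills in a block, $\nu_t$ is multiplied by less than $1-\tau$. A block therefore has at most $1+(\ln B)/\tau$ refills, and
$$|R|\le\Big(1+\frac\Phi\delta\Big)\Big(2+\frac{\ln B}\tau\Big)=O\Big(\frac{u}{(\ln u)^2}\Big)\Phi.\tag{9}$$

**Step 3: salary and variable recruitment costs.** Let $\widetilde Y_t$ be the combined post-hiring headcount. If the last refill was at $r$, the reserve's expected size at $t$ is
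$$nq_{r,t-1}\le(L+1)\nu_rq_{r,t-1}\le(L+1)\nu_t,$$
by properties 4 and 2. Hence
$$\mathbb E\widetilde Y_t\le\frac{B+L+1}{1-2\delta}\,\mathbb EY_t=(1+o(1))L\,\mathbb EY_t.\tag{10}$$
For any policy with $x_0=0$, we have $\sum_t\mathbb EQ_t=\sum_{t<T}p_t\mathbb Ey_t+\mathbb Ey_T$. Salary and variable recruitment costs are thus nonnegative combinations of the $\mathbb Ey_t$. They increase by at most the factor in (10).

**Step 4: shortages.** We show that $\mathbb P(\widetilde Y_t<k_t)\le1/\rho$. This is trivial if $k_t=0$. If $\nu_t\ge Bw$, then property 3 and $B\ge8$ give
$$\mathbb P(\mathrm{Poi}(B\nu_t)<k_t)\le e^{\nu_t-B\nu_t(1-1/e)}\le e^{-B^2w/2}\le1/\rho.$$
If $t$ is critical, each of the $n$ reserve members has left since the last refill independently, with probability at most $\tau$. As $k_t<Bw$, a union bound shows that the reserve is smaller than $k_t$ with probability at most
$$2^n\tau^{\,n-Bw}=\exp\{-(1+\eta+o(1))uw\}\le1/\rho.$$

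Since $g_t$ is nonincreasing and at most $W_t$, it follows that $\pi\mathbb Eg_t(\widetilde Y_t)\le\pi\sigma_t/\delta+hW_t$. The total penalty is at most $Z^*/\delta+H=o(L)Z^*$. With (9), (10) and $K\Phi\le Z^*$, this gives $Z^{\rm SD}\le(1+o(1))LZ^*$. ∎

## 5 Worst-case instances

All instances constructed in this section have $h=1$, $c=0$ and $\pi=\rho$.

### 5.1 Slow stationary turnover

When departures are rare, an $(s,S)$ policy replaces leavers before shortages become costly. A calendar must instead guard against losing its whole workforce between two dates.

**Proposition 4.** Fix $\delta\in(0,1/2)$, and consider the instance
$$x_0=0,\qquad W_t=w,\qquad p_t=p=\delta/\rho,\qquad T=\lceil1/p\rceil,\qquad K=\delta^2w/p.$$
Then $Z^*\le(1+6\delta)wT$. If $u$ exceeds a threshold depending only on $\delta$, then
$$Z^{\rm M}\ge(1-\delta)^2\frac u{\ln u}\,wT.$$

*Proof.* Consider hiring up to $w+\lfloor\delta w\rfloor$ whenever the headcount is below $w$. The post-hiring headcount lies in $[w,(1+\delta)w]$, so expected departures and expected shortage are each at most $2pw$ per period. Every campaign after the first replaces more than $\delta w$ leavers. The expected number of campaigns is therefore at most $1+2pT/\delta$, and
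$$Z^*\le(1+\delta)wT+2\rho pwT+K(1+2pT/\delta)\le(1+6\delta)wT.$$

For the lower bound, put $L=(1-\delta)u/\ln u$ and $\tau=\delta^3/(2L)$. We claim that, for large $u$,
$$yq+\rho\,\mathbb E(w-\mathrm{Bin}(y,q))^+\ge Lw\qquad(y\in\mathbb N,\ 0<q\le1-\tau).\tag{11}$$
Only the case $yq<Lw$ needs proof. Since $-\ln(1-q)/q$ is increasing, the probability that everyone leaves is
$$(1-q)^y\ge\exp\Big\{-Lw\frac{\ln(1/\tau)}{1-\tau}\Big\}\ge\rho^{-(1-\delta/2)}.$$
The penalty term is then at least $w\rho^{\delta/2}\ge we^{\delta u/2}\ge Lw$, which proves (11). The bound persists under linear interpolation in $y$.

Now take any solution of the exactly linearised MILP. Each period before the first scheduled date costs $\rho w\ge Lw$. Divide the remaining periods into cycles, each starting at a scheduled date, and consider a cycle of length $b$.

If $b\le\delta^2/(pL)$, the fixed cost alone is at least $Lwb$. Otherwise, for every $i>\delta b$, the survival probability over the first $i$ periods of the cycle is
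$$(1-p)^i\le e^{-\delta^3/L}\le1-\tau.$$
By (11), at least $(1-\delta)b$ periods of the cycle then cost at least $Lw$ each. Summing gives $Z^{\rm M}\ge(1-\delta)LwT$. ∎

On this instance, $wT\le Z^{\rm F}\le A_wZ^*$ when $w\ge2$, so
$$\frac1{1+6\delta}\le\frac{Z^{\rm F}}{Z^*}\le A_w.$$
Choose $\delta$ small, then $w$ large, and then $\rho$ large. The two-segment value becomes arbitrarily accurate, while $Z^{\rm M}/Z^*$ becomes arbitrarily large. In particular, a small two-segment gap does not certify that any calendar performs well.

### 5.2 A single wave of resignations

In the second construction, all turnover occurs in one period. A calendar must decide beforehand whether to pay for a corrective campaign.

**Proposition 5.** For every $\rho\ge2$ and $w\ge1$,
$$\sup_{\mathcal I(\rho,w)}\frac{Z^{\rm M}}{Z^*}\ge1+\frac{D-D^\circ}{w+4D}.$$

*Proof.* Fix $\lambda>0$. For a large integer $n$, put
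$$T=n+1,\qquad M=\lceil2nD\rceil,\qquad q=\lambda/M,\qquad K=n\min\{D,D_q\}.$$
Let $x_0=0$, $W_1=M$, and $W_t=w$ for $t\ge2$. Let $q_2=q$, and $q_t=1$ in all other periods. Then $H=M+nw$.

In the MILP, each period costs at least $W_t$ in salary and penalty. We show that the total excess over $H$ is at least $2K$.

- If $1\notin R$, the first period has excess $(\rho-1)M\ge2K$.
- If $|R|\ge2$, the fixed costs are at least $2K$.
- If $R=\{1\}$, the excess in each of the last $n$ periods is an interpolated value of $y\mapsto\mathbb E\ell(\mathrm{Bin}(y,q))$. The total excess is at least $K+nD_q\ge2K$.

Hence $Z^{\rm M}\ge H+2K$.

An adaptive policy can hire $M$ people in period 1 and observe $X=x_2\sim\mathrm{Bin}(M,q)$. It then hires up to $w$ in period 3 precisely when $(\rho-1)(w-X)>D$. Bounding the period-2 penalty by $\rho w$ and using $K\le nD$, we obtain
$$Z^*\le H+K+\rho w+n\,\mathbb E\ell^\circ(X).$$

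As $n\to\infty$, we have $H/n\to w+2D$, and $K/n\to D$ by Lemma 2(a). Also $\mathbb E\ell^\circ(X)\to\mathbb E\ell^\circ(\mathrm{Poi}(\lambda))$, because $\mathbb EX=\lambda$ and $\ell^\circ(x)-x$ is bounded on $\mathbb N$. Optimising over $\lambda$ shows that the supremum is at least $(w+4D)/(w+3D+D^\circ)$. The claim follows from $D^\circ\le D$. ∎

### 5.3 The worst-case gap

**Theorem 2.** Let $\Gamma(\rho,w)$ denote either $\sup Z^{\rm SD}/Z^*$ or $\sup Z^{\rm M}/Z^*$ over $\mathcal I(\rho,w)$, and let $u=(\ln\rho)/w$.

(a) If $u\to\infty$, then $\Gamma(\rho,w)\sim u/\ln u$.

(b) If $\rho\to\infty$ and $u\to0$, then $\Gamma(\rho,w)-1\sim\sqrt{2u}$.

(c) There are absolute constants $\kappa_1,\kappa_2>0$ such that, for all $\rho\ge2$ and $w\ge1$,
$$\kappa_1\frac{u}{\ln(1+\sqrt u)}\le\Gamma(\rho,w)-1\le\kappa_2\frac{u}{\ln(1+\sqrt u)}.$$

*Proof.* By Lemma 1, it suffices to prove lower bounds for $Z^{\rm M}$ and upper bounds for $Z^{\rm SD}$.

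Part (a) follows from Propositions 3 and 4, since $\eta$ and $\delta$ are arbitrary.

For (b), Proposition 5 and Lemma 2(c) give the lower bound. Theorem 1 gives the upper bound, because $D/w\sim\sqrt{2u}$ and $A_w-1=O(\sqrt{u/\ln\rho})=o(\sqrt u)$.

For (c), part (a) settles the range $u>u_0$ for some absolute constant $u_0$. For $u\le u_0$, we must show that $\Gamma-1$ has order $\sqrt u$.

If $w\ge2$, the upper bound follows from Theorem 1, Lemma 2(b) and $1/w\le u/\ln2$. If $w=1$, it follows from $\Gamma\le\rho\le e^{u_0}$ and $u\ge\ln2$.

For the lower bound, note that $\Gamma$ is nondecreasing in $\rho$ and nonincreasing in $w$. By (b), there are $\rho_0\ge2$ and $u_1\in(0,\ln2]$ such that $\Gamma-1\ge\sqrt u$ whenever $\rho\ge\rho_0$ and $u\le u_1$. Two cases remain.

*Case 1: $\rho\ge\rho_0$ and $u_1<u\le u_0$.* Increase $w$ to $\lceil(\ln\rho)/u_1\rceil$. The new value of $u$ lies in $[u_1/2,u_1]$. Hence $\Gamma(\rho,w)-1\ge\sqrt{u_1/2}$, which suffices because $u\le u_0$.

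*Case 2: $\rho<\rho_0$.* Proposition 5 and Lemma 2(b,d) give $\Gamma(2,w)-1\ge\kappa/\sqrt w$ for some $\kappa>0$ and all large $w$. By monotonicity, this holds for all $w$ after decreasing $\kappa$. Hence $\Gamma(\rho,w)-1\ge\kappa\sqrt{u/\ln\rho_0}$. ∎

### 5.4 The effect of initial staff

The assumption $x_0=0$ cannot be dropped from Theorem 2. With initial staff, an optimal policy may pay $K$ only with small probability, whereas a calendar pays it in full or not at all.

**Proposition 6.** Over instances with $\pi\le\rho h$, $W_t\ge w$ and arbitrary $x_0\in\mathbb N$,
$$\frac12\sqrt{\frac\rho w}\le\sup\frac{Z^{\rm F}}{Z^*}\le\sup\frac{Z^{\rm SD}}{Z^*}\le1+\sqrt{\frac\rho2}.$$

The proof is in Appendix B.

## 6 Conclusions

We have determined the worst-case cost of fixing recruitment dates under binomial turnover. Without initial staff, its order depends only on $(\ln\rho)/w$. A guarantee tending to one, uniformly over horizons and turnover patterns, is available exactly when this quantity tends to zero. No refinement of the linearisation, and no cleverer rule for hiring quantities, can remove this limit.

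Our constructions use long horizons, and the diverging ones use penalties far above those tested by Chen et al. (2026). They are therefore consistent with the reported experiments.

The lower bounds concern calendar policies and MILP values. They do not cover the $(s,S)$ thresholds that Chen et al. extract by solving the MILP repeatedly, since the resulting policy chooses its dates adaptively. Its worst case is a natural next question, as are the exact value of $\Gamma$ at intermediate $u$ and the sharp constant with initial staff.

## References

Bienkowski, M., Byrka, J., Chrobak, M., Dobbs, N., Nowicki, T., Sviridenko, M., Świrszcz, G., & Young, N. E. (2012). *Approximation algorithms for the joint replenishment problem with deadlines*. arXiv:1212.3233.

Bitran, G. R., & Yanasse, H. H. (1984). Deterministic approximations to stochastic production problems. *Operations Research, 32*(5), 999–1018.

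Bookbinder, J. H., & Tan, J.-Y. (1988). Strategies for the probabilistic lot-sizing problem with service-level constraints. *Management Science, 34*(9), 1096–1108.

Chen, Z., Rossi, R., Martin-Barragan, B., & Tarim, S. A. (2026). *The optimality of (s, S) hiring policies in workforce planning with fixed recruitment costs and binomial turnover*. arXiv:2607.28171.

Dean, B. C., Goemans, M. X., & Vondrák, J. (2008). Approximating the stochastic knapsack problem: The benefit of adaptivity. *Mathematics of Operations Research, 33*(4), 945–964.

Dural-Selcuk, G., Kilic, O. A., Tarim, S. A., & Rossi, R. (2016). *A comparison of non-stationary stochastic lot-sizing strategies*. arXiv:1607.08896.

Hu, M. (2026). *A tight √2 guarantee for echelon stock (R, nQ) policies in two-stage stochastic serial systems*. arXiv:2609.06318.

Levi, R., Pál, M., Roundy, R. O., & Shmoys, D. B. (2007). Approximation algorithms for stochastic inventory control models. *Mathematics of Operations Research, 32*(2), 284–302.

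Özen, U., Doğru, M. K., & Tarim, S. A. (2012). Static-dynamic uncertainty strategy for a single-item stochastic inventory control problem. *Omega, 40*(3), 348–357.

Piunovskiy, A., & Zhang, Y. (2011). On the accuracy of fluid approximations to a class of inventory-level-dependent EOQ and EPQ models. *Advances in Operations Research*, Article 301205.

Rossi, R., Kilic, O. A., & Tarim, S. A. (2015). Piecewise linear approximations for the static–dynamic uncertainty strategy in stochastic lot-sizing. *Omega, 50*, 126–140.

Scarf, H. (1960). The optimality of (S, s) policies in the dynamic inventory problem. In *Mathematical methods in the social sciences* (pp. 196–202). Stanford University Press.

Zheng, Y.-S. (1992). On properties of stochastic inventory systems. *Management Science, 38*(1), 87–103.

## Appendix A: Proof of Lemma 2

Write $X_\lambda$ for a $\mathrm{Poi}(\lambda)$ variable.

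**(a)** If $q\to0$ and $yq\to\lambda$, the Poisson limit theorem gives $\mathbb E\ell(\mathrm{Bin}(y,q))\to\mathbb E\ell(X_\lambda)$, since $\ell(x)-x$ is bounded on $\mathbb N$. Hence $\limsup D_q\le D$. Any minimiser $y$ satisfies $yq-w\le D_q\le\ell(0)$, so $yq$ is bounded. Passing to convergent subsequences gives $\liminf D_q\ge D$.

**(b)** For $\theta>0$, we have $\mathbb Ee^{\theta(\lambda-X_\lambda)}\le e^{\lambda\theta^2/2}$ and $z^+\le e^{\theta z}/(e\theta)$. Taking $\lambda=w+b$ and $\theta=b/\lambda$ gives
$$\mathbb E(w-X_\lambda)^+\le\frac{\lambda}{eb}e^{-b^2/(2\lambda)}.$$
Choose $b=w(u+\sqrt{u^2+2u})$, so that $b^2=2\lambda\ln\rho$. Then
$$D\le b+\frac\lambda{eb}=b\Big(1+\frac1{2e\ln\rho}\Big).$$

**(c)** Put $b_0=w\sqrt{2u}=\sqrt{2w\ln\rho}$. In this regime $w\to\infty$, $\sqrt w=o(b_0)$ and $b_0=o(w)$. Part (b) gives $D\le(1+o(1))b_0$.

Fix $\eta\in(0,1)$ and let $\lambda_0=w+(1-\eta)b_0$. For $\lambda\ge\lambda_0$, we have $\mathbb E\ell(X_\lambda)\ge\lambda-w\ge(1-\eta)b_0$.

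For integers $k\in[w-2\sqrt w,\,w-\sqrt w]$, the bounds $k!\le ek^{k+1/2}e^{-k}$ and $\ln(1+v)\ge v-v^2/2$ for $v\ge0$ give, uniformly in $k$,
$$\mathbb P(X_{\lambda_0}=k)\ge\frac1{e\sqrt k}\exp\Big\{-\frac{(\lambda_0-k)^2}{2k}\Big\}=w^{-1/2}\rho^{-(1-\eta)^2+o(1)}.$$
There are at least $\sqrt w-1$ such integers, each with $w-k\ge\sqrt w$. Thus, for $\lambda\le\lambda_0$,
$$\mathbb E\ell(X_\lambda)\ge(\rho-1)\mathbb E(w-X_{\lambda_0})^+\ge\sqrt w\,\rho^{1-(1-\eta)^2+o(1)},$$
which eventually exceeds $b_0$. As $\eta$ is arbitrary, $D\sim b_0$.

Finally, take $\lambda=w+z\sqrt w$ with $z=(\ln\rho)^{1/4}$, so that $\lambda\sim w$. Chebyshev's inequality gives
$$D^\circ\le\mathbb E(X_\lambda-w)^++D\,\mathbb P(X_\lambda<w)\le z\sqrt w+\sqrt\lambda+\frac{D\lambda}{z^2w}=o(b_0).$$

**(d)** Here $\ell(x)=|x-w|$, and a minimiser $\lambda$ satisfies $|\lambda-w|\le D\le\sqrt w$. Let $\xi$ be standard normal and put $\mu=\mathbb E|\xi|$.

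Along any subsequence on which $(\lambda-w)/\sqrt w\to z$, the central limit theorem and bounded second moments give $D/\sqrt w\to\mathbb E|\xi+z|\ge\mu$. The choice $\lambda=w$ gives the reverse bound, so $D/\sqrt w\to\mu$. The same choice yields
$$\limsup_{w\to\infty}\frac{D^\circ}{\sqrt w}\le\mathbb E\xi^++\mathbb E\min\{\mu,(-\xi)^+\}<\mu.\qquad∎$$

## Appendix B: Proof of Proposition 6

**Lower bound.** Put $a=\sqrt{w/\rho}$. Take $h=1$, $c=0$, $\pi=\rho$, $x_0=W_t=w$ and $K=\rho aT$, with $p_1=a/w$ and $p_t=0$ for $t\ge2$. In the fluid model, the empty calendar pays $\rho aT$ in penalties and every other calendar pays at least $K$. Thus $Z^{\rm F}\ge\rho aT$.

The expected number of departures is $a$. Restoring the headcount in period 2, if anyone has left, therefore gives
$$Z^*\le wT+\rho a+Ka=2wT+\rho a.$$
Letting $T\to\infty$ proves the first inequality. The second follows from Lemma 1.

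**Upper bound.** By Lemma 1, assume $\pi\ge h$. Let $f_t$ be the hiring probabilities of an optimal policy, and put $\Phi_t=\sum_{i\le t}f_i$. Then $Z^*\ge K\Phi_T+H$.

Let $b=\sqrt{2/\rho}$, and draw $\zeta$ uniformly from $[0,b)$, independently of turnover. Schedule period $t$ if $(\Phi_{t-1},\Phi_t]$ meets the grid $\zeta+b\mathbb Z$. Then $\mathbb E|R|\le\Phi_T/b$.

Let $r$ be the last scheduled period not after $t$, or $r=0$ if there is none. The difference $\Phi_t-\Phi_r$ is at most the distance from $\Phi_t$ down to the grid, whose mean is $b/2$.

Now simulate the optimal policy, treating its recruits as virtual until the next scheduled date and deciding their departures by independent coin tosses. At each scheduled date, after the simulated hiring decision, hire one real employee for each virtual employee still present.

Real headcounts and total hires never exceed their simulated counterparts. The headcounts agree in period $t$ unless the simulation hired during $(r,t]$. Given $\zeta$, this event has probability at most $\Phi_t-\Phi_r$, and it adds at most $\pi W_t$ to the penalty. Averaging over $\zeta$, the cost is at most
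$$Z^*+\frac{K\Phi_T}{b}+\frac{\rho bH}{2}=Z^*+\sqrt{\frac\rho2}\,(K\Phi_T+H)\le\Big(1+\sqrt{\frac\rho2}\Big)Z^*.$$
Some value of $\zeta$ does at least as well as this average, and it defines a calendar policy. ∎
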